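# Extending a Trial Beyond Its Follow-Up with a Confounded Observational Study, at a Near-Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmarking an observational study (OS) against a randomized controlled trial (RCT) compares the two only while the trial is running. The OS is often wanted for the years that follow, when every trial participant is censored. We show that the two studies together can recover the trial's missing years, even if the OS fails the benchmark. We assume that hidden factors multiply a baseline hazard common to both studies. The baseline is unrestricted, and the hidden factors may drive treatment in the OS and entry into the trial in any way. The trial's survival curves are then identified over the whole follow-up of the OS, without surrogates or proxies. When hidden hazard ratios are bounded, the minimax rate is $n^{-1/2+o(1)}$ for every fixed trial length and horizon. We give finite-sample confidence bands of this width. The rate $n^{-1/2}$ is unattainable, and without a bound no valid interval is informative. The main tool is a new stability theorem for the analytic continuation of entire curves with unknown parametrization.

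## 1 INTRODUCTION

Treatment decisions often depend on survival over ten or twenty years, while trials stop after a few. Registries and health records follow patients for longer, but they are subject to unmeasured confounding. A natural strategy is to check the OS against the RCT where the two overlap, and then rely on the OS for later times (Dahabreh et al., 2020; Matthews et al., 2022).

The first step now has a statistical theory. Hussain et al. (2023) test whether conditional effects agree across studies, and Demirel et al. (2024) extend the test to right-censored outcomes. To identify effects, the latter require every possible event time to have a chance of being observed. This fails when a trial ends with survivors, and their analysis of the Women's Health Initiative stops at seven years.

Two questions remain. If the benchmark passes, what follows about later times? If it fails, can the discrepancy be used to repair the OS? Some structure is needed for either question, since in general a trial can falsify an OS but cannot validate it (Fawkes et al., 2025).

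We use the usual model of hidden bias in survival analysis, in which an omitted variable multiplies the hazard (Lin et al., 1998). Demirel et al. (2024) generate unmeasured confounding this way in their experiments. We leave unspecified both the baseline hazard and the law of the omitted variable in each study. Neither study alone then determines the trial's long-term survival.

**Our Contributions** In Section 3.1 we show that the two studies together determine it, by analytic continuation. Such continuation normally loses a power of the input error, and the loss grows with the horizon. Our main result, Theorem 2 in Section 3.2, shows that no power is lost when hidden hazard ratios are bounded. This holds uniformly over the model, although its three unknown components need not be identified. Section 3.3 derives estimators, confidence bands and the minimax exponent. Table 1 gives an overview.

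| Hidden hazard ratios | Identified after the trial ends? | Inference |
|---|---|---|
| Unrestricted | Yes (Theorem 1) | No informative valid interval (Proposition 1) |
| Bounded | Yes (Theorem 1) | Minimax rate $n^{-1/2+o(1)}$ (Theorems 2–4) |

*Table 1: What a short RCT and a long, confounded OS reveal about long-term survival.*

## 2 NOTATION AND BACKGROUND

**Notation** Let $X$ be the covariates and $A\in\{0,1\}$ the treatment. Let $S=0$ mark the RCT and $S=1$ the OS. The potential event times are $Y(a)$, with $Y=Y(A)$, and $C$ is the censoring time. We observe $X$, $A$, $S$, $\tilde Y=\min(Y,C)$ and $\Delta=\mathbf 1\{Y\le C\}$. The RCT runs until $\tau_0=\tau$ and the OS until $\tau_1=T>\tau$. Write
$$\bar F_{s,a}(t\mid x)=P(Y>t\mid X=x,S=s,A=a).$$

**Hidden Confounding and Selection** We allow both internal and external validity of the OS to fail.

**Assumption 1** (*Common baseline hazard*). There is an unobserved $U$ with $Y(a)\perp (A,S)\mid X,U$ and
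$$P(Y(a)>t\mid X=x,U)=\exp\{-W_a(x,U)\,\Lambda_a(t\mid x)\}.$$
Here $W_a>0$, and $\Lambda_a(\cdot\mid x)$ is finite, continuous, nondecreasing and zero at $t=0$. In the RCT, $A\perp U\mid X$.

The dependence of $S$ on $U$ is unrestricted, as is that of $A$ on $U$ in the OS. The baselines of the two arms are unrelated, so the treatment effect may wane or reverse after $\tau$.

By randomization, $\bar F_{0,a}(t\mid x)=P(Y(a)>t\mid X=x,S=0)$. Our target is this curve on all of $[0,T]$. It determines the conditional average treatment effect on restricted mean survival,
$$\mathrm{CATE}_T(x)=\int_0^T\{\bar F_{0,1}(t\mid x)-\bar F_{0,0}(t\mid x)\}\,dt .$$

Except in Corollary 1, we fix a pair $(x,a)$ present in both studies and drop it from the notation. Assumption 1 gives
$$\bar F_s=L_s\circ\Lambda,\qquad s=0,1,\tag{1}$$
where $L_s(z)=E[e^{-zW}\mid X=x,S=s,A=a]$.

**Censoring** Each study needs patients at risk only during its own follow-up. Fix $c\in(0,1/2)$.

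**Assumption 2** (*Censoring*). $Y\perp C\mid X,A,S$, and $P(\tilde Y\ge\tau_s\mid X=x,S=s,A=a)\ge c$ for $s=0,1$.

The data then identify $\bar F_0$ on $[0,\tau]$ and $\bar F_1$ on $[0,T]$. For pairs $\bar F=(\bar F_0,\bar F_1)$ and $\bar F^*$, the observable discrepancy is
$$d(\bar F,\bar F^*)=\max_{s=0,1}\ \sup_{t\le\tau_s}|\bar F_s(t)-\bar F^*_s(t)|.$$

## 3 BENCHMARKING BEYOND THE FOLLOW-UP

All proofs are in Appendix A.

### 3.1 Identification

Eliminating $\Lambda$ from (1) gives
$$\bar F_0=\Psi\circ\bar F_1,\qquad \Psi=L_0\circ L_1^{-1}.\tag{2}$$
The *calibration map* $\Psi$ converts survival in the OS into survival in the trial. The benchmark reveals it on $[\bar F_1(\tau),1]$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\bar F_1(\tau)<1$. Then $\bar F_0$ is identified on $[0,T]$. If $\bar F_0=\bar F_1$ on $[0,\tau]$, then $\bar F_0=\bar F_1$ on $[0,T]$.*

Identification alone does not permit inference.

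**Proposition 1.** *Fix the sample sizes and let $C=\tau_s$ in study $s$. Suppose that a closed interval $\widehat I$ covers $\bar F_0(T)$ with probability at least $1-\alpha$ whenever (1) holds with $W$ bounded away from $0$ and $\infty$. Then, for any pair of event-time laws with densities,*
$$P(y\in\widehat I)\ge1-\alpha\qquad\text{for every }y\in[0,\bar F_0(\tau)].$$

### 3.2 Stability with Bounded Heterogeneity

We therefore specify a bound. For $\sigma\ge\Gamma>1$, let $\mathcal L$ be the class of entire functions $L$, real on $[0,\infty)$, such that
$$L(0)=1,\qquad |L(z)|\le e^{\sigma|z|}\ \text{ on }\mathbb C,\qquad L\le -L'\le\Gamma L\ \text{ on }[0,\infty).$$
In particular, $e^{-\Gamma z}\le L(z)\le e^{-z}$ for $z\ge0$.

**Assumption 3** (*Bounded heterogeneity*). Equation (1) holds with $L_0,L_1\in\mathcal L$. Also $\bar F_1(\tau)\le1-c$ and $\bar F_1(T)\ge c$.

Let $\mathcal M$ be the set of all such pairs $\bar F$, with $\Lambda$ ranging over the baselines allowed in Assumption 1.

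Suppose that hazards of patients with equal $X$ and $A$ differ by a factor of at most $\Gamma$. Rescaling gives $W\in[1,\Gamma]$, so $L_0,L_1\in\mathcal L$ with $\sigma=\Gamma$. This places no bound on how strongly $U$ affects treatment or enrollment.

The class also covers hidden states that change over time. Let $U$ be a Markov jump process on the clock $z=\Lambda(t)$, with generator $\mathsf G_s$ in study $s$, jump rates at most $\kappa$, and $W(U)\in[1,\Gamma]$. By the Feynman–Kac formula, $L_s(z)=\int e^{z(\mathsf G_s-W)}\mathbf 1\,d\mu_s$ for the initial law $\mu_s$. This lies in $\mathcal L$ with $\sigma=\Gamma+2\kappa$.

When the benchmark nearly passes, a classical polynomial argument bounds the later bias of the OS.

**Proposition 2.** *Let $\bar F\in\mathcal M$ and $\varepsilon=\sup_{t\le\tau}|\bar F_0(t)-\bar F_1(t)|$. Put $H=-\log\bar F_1(T)$ and $r=\Gamma H/(-\log\bar F_1(\tau))$. For every integer $k\ge2e\sigma H$,*
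$$\sup_{t\le T}|\bar F_0(t)-\bar F_1(t)|\le(4r)^k\big\{\varepsilon+8(e\sigma H/k)^k\big\}.$$

As $\varepsilon\to0$, taking $k\approx2\log(1/\varepsilon)/\log\log(1/\varepsilon)$ makes the right side $\varepsilon^{1-o(1)}$.

Repairing a biased OS is harder. Two explanations of the same data can use very different baselines, so their difference is no longer an entire function of a common variable. Our main result is that the same exponent still holds.

**Theorem 2** (*Stable extension*). *For every $\theta\in(0,1)$ there is $K=K(\Gamma,\sigma,c,\theta)$ such that, for all $\bar F,\bar F^*\in\mathcal M$,*
$$\sup_{t\le T}|\bar F_0(t)-\bar F_0^*(t)|\le K\,d(\bar F,\bar F^*)^{\theta}.$$

The standard argument by harmonic measure does not give this. The difference $\Psi-\Psi^*$ lives on the complex curve $\{L_1(z)=L_1^*(z^*)\}$. An exponent near one would follow if Brownian motion on this curve were recurrent. But it is transient already for $L_1(z)=(e^{-z}+e^{-2z})/2$ and $L_1^*(z)=e^{-z}$, where the curve is the maximal abelian cover of the twice-punctured plane (Lyons and McKean, 1984).

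*Proof Sketch.* Suppose that a sequence of pairs violates the theorem. The normalized logarithms of $|\Psi-\Psi^*|$ then have a nonconstant subharmonic limit $u$.

We consider all branches of $\Psi$ and of $\Psi^*$. These live on two copies of $\mathbb C$, where cutoff functions of arbitrarily small energy exist. Gaussian elimination on their Wronskian matrix, weighted by such a cutoff, produces pivots with growth exponents $\lambda_1\ge\lambda_2\ge\cdots$. We show that the total energy of the relevant $\lambda_i$ is small, however many branches there are.

At almost every point, $\nabla u$ equals some $\nabla\lambda_i$, up to the gradient of the cutoff. Hence $\nabla u=0$, a contradiction. ∎

### 3.3 Estimation and Confidence Bands

Suppose that study $s$ supplies $n_s$ independent observations in the stratum, and let $n=\min(n_0,n_1)$. Let $\hat J_s$ and $\hat R_s$ be the empirical versions of $J_s(t)=P(\tilde Y\le t,\Delta=1)$ and $R_s(t)=P(\tilde Y\ge t)$ in study $s$.

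> **Algorithm 1** Extending the trial to time $T$
>
> 1. Compute $\hat F_s(t)=\exp\{-\int_0^t d\hat J_s/\max(\hat R_s,c)\}$ for $t\le\tau_s$.
> 2. Set $\varepsilon_n=3c^{-2}\sqrt{\log(8/\alpha)/(2n)}$ and $\mathcal C_n=\{\bar F^*\in\mathcal M: d(\bar F^*,\hat F)\le\varepsilon_n\}$.
> 3. If $\mathcal C_n$ is empty, reject the model. Otherwise report the band between $\inf_{\mathcal C_n}\bar F^*_0(t)$ and $\sup_{\mathcal C_n}\bar F^*_0(t)$.
> 4. As a point estimate, take $\check F\in\mathcal M$ minimizing $d(\cdot,\hat F)$ to within $1/n$.

**Theorem 3.** *Suppose that Assumption 2 holds and let $\theta\in(0,1)$. There is $K=K(\Gamma,\sigma,c,\theta)$ such that the following hold for every $n$.*

*(a) If $\bar F\in\mathcal M$, then with probability at least $1-\alpha$ the model is not rejected and the band contains $\bar F_0$ on all of $[0,T]$. The width of the band never exceeds $K\varepsilon_n^\theta$.*

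*(b) Suppose that the event times have continuous laws and that both curves are within $\delta\ge0$ of a pair in $\mathcal M$, uniformly on $[0,T]$. Then*
$$E\sup_{t\le T}|\check F_0(t)-\bar F_0(t)|\le K(n^{-1/2}+\delta)^\theta .$$

Part (b) shows that the model need hold only approximately. For example, $W$ may leave $[1,\Gamma]$ with probability $\delta$.

Because Theorem 2 is uniform, it also handles continuous covariates.

**Corollary 1.** *Suppose that Assumption 3 holds for every $(x,a)$ with the same constants. Take any estimates of the conditional curves, with error $e_a(x)$ in the discrepancy $d$, and apply step 4 to them. For every $\theta\in(0,1)$, the plug-in estimate satisfies*
$$E\big|\widehat{\mathrm{CATE}}_T(X)-\mathrm{CATE}_T(X)\big|\le KT\sum_{a=0,1}\big(E\,e_a(X)+1/n\big)^\theta .$$

So any polynomial rate for the observable curves transfers to the long-term effect, with an arbitrarily small loss in the exponent. Some loss is unavoidable. Let $\mathcal P$ be the set of data laws satisfying Assumptions 2 and 3.

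**Theorem 4.** *There is $b=b(\Gamma,c)>0$ such that, for all large $n_0=n$ and every $n_1$,*
$$\inf_{\hat y}\ \sup_{\mathcal P}\ E|\hat y-\bar F_0(T)|\ \ge\ n^{-1/2}\exp\Big(\frac{b\log n}{\log\log n}\Big).$$
*Hence, when $n_1\ge n_0=n$, the minimax risk is $n^{-1/2+o(1)}$, and it exceeds $n^{-1/2}$ by more than any power of $\log n$.*

## 4 RELATED WORK IN ECONOMETRICS AND ANALYSIS

Several methods combine short experiments with long observational records. They rely on short-term outcomes, proxies or shared post-treatment measurements that carry information about the confounder (Athey et al., 2020; Imbens et al., 2025; Kawato, 2026). We use only the censored event time. Kallus et al. (2018) extrapolate a bias function across covariates by assuming a parametric form. Deaner and Ku (2024) extrapolate a fixed linear relation between group hazards. Their proportional specification corresponds to $\Psi(v)=v^\gamma$, which arises here when $W$ is constant within each study.

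Equation (1) is the mixed proportional hazards model. Its literature mainly seeks to identify the baseline and the frailty law, usually with frailty independent of the regressors (Elbers and Ridder, 1982). Analyticity of Laplace transforms is a standard tool there (Abbring and van den Berg, 2003), and Theorem 1 is a simple application of it. The composition in (2) resembles that of Athey and Imbens (2006). The Markov example is an inhomogeneous phase-type model (Albrecher and Bladt, 2019).

Stable extrapolation is well understood when the argument of the function is known. Demanet and Townsend (2019) and Batenkov et al. (2019) treat analytic and entire functions, and Proposition 2 follows this polynomial approach. For Laplace transforms of general positive measures, Brown and Grabovsky (2024) show that error $\varepsilon$ on $[0,1]$ becomes error of order $\varepsilon^{(2/\pi)\arcsin(1/z)+o(1)}$ at $z>1$. These results would require a known baseline in our problem.

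The proof of Theorem 2 borrows several ideas. Wronskians and subharmonic limits are used in value distribution theory (Cartan, 1933; Eremenko and Sodin, 1992). Identity (3) below is Frobenius's factorization of a differential operator. The greedy property of pivots underlies the valuated matroids of Dress and Wenzel (1990). To our knowledge, Lemma A.2 and Theorem 2 are new.

## 5 CONCLUSION

Under a common baseline hazard and bounded hidden heterogeneity, a short trial calibrates a confounded OS over the whole follow-up of the OS. The minimax exponent is the one the trial would have achieved by continuing.

The result has limits. The constant in Theorem 2 comes from compactness and is not explicit. It may be very large when few events occur during the trial, and we have not determined the exact subpolynomial factor in the rate. Algorithm 1 does not need this constant, but it involves a nonconvex optimization that we have not studied numerically. Finally, the data cannot confirm that the baseline remains common after the trial ends.

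# Appendix

## A PROOFS

### A.1 Theorem 1

Each $L_s$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$. On $(0,\infty)$ it is real-analytic with negative derivative. So $\Psi$ is real-analytic on $(0,1)$, and $\Psi(1)=1$.

Since $\bar F_1$ is continuous, (2) determines $\Psi$ on the nonempty interval $(\bar F_1(\tau),1)$, and hence on $(0,1]$. Then (2) determines $\bar F_0$ on $[0,T]$. If the curves agree on $[0,\tau]$, then $\Psi$ is the identity. ∎

### A.2 Proposition 1

Choose variables $\xi_0,\xi_1$ with densities on $[0,T+1]$ such that $P(\xi_s>t)=\bar F_s(t)$ for $t\le\tau_s$ and $P(\xi_0>T)=y$. For $m\ge1$, take $\Lambda(t)=e^{mt}-1$, and take $W=e^{-m\xi_s}$ in study $s$. The event time is then
$$Y_m=m^{-1}\log(1+\zeta e^{m\xi_s}),$$
where $\zeta$ is an independent standard exponential variable.

For fixed $\zeta$, the increasing map $\xi_s\mapsto Y_m$ tends to the identity in $C^1$ on compact subsets of $(0,\infty)$. Approximating the density of $\xi_s$ in $L^1$ by continuous densities of compact support shows that the law of $Y_m$ tends to that of $\xi_s$ in total variation.

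So the laws of the data converge in total variation to the given law, while the targets converge to $y$. Under the given law, $P(\operatorname{dist}(y,\widehat I)\le\eta)\ge1-\alpha$ for every $\eta>0$. Let $\eta\downarrow0$. ∎

### A.3 Proposition 2

Let $g=L_0-L_1$. We have $\Lambda(T)\le H$ and $\Lambda(\tau)\ge H/r$, so $|g|\le\varepsilon$ on $[0,H/r]$.

By Cauchy's estimate, the $j$th Taylor coefficient of $g$ is at most $2(e\sigma/j)^j$ in modulus. The Taylor polynomial of degree $k-1$ is therefore within $\beta=4(e\sigma H/k)^k$ of $g$ on $[0,H]$. It is bounded by $\varepsilon+\beta$ on $[0,H/r]$. By the extremal property of the Chebyshev polynomial $\mathsf T_{k-1}$, it is bounded on $[0,H]$ by
$$\mathsf T_{k-1}(2r-1)(\varepsilon+\beta)\le(4r)^k(\varepsilon+\beta).$$
Adding $\beta$ gives the claim. ∎

### A.4 Two Lemmas for Theorem 2

In this subsection and the next, $n$ is a sequence index and $N_n\to\infty$. Gradients and the Laplacian $\nabla^2$ are taken on $\mathbb C=\mathbb R^2$. We use two standard facts.

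**(F1)** Let $u_n$ be subharmonic on a domain and locally uniformly bounded above. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along that subsequence, $\nabla u_n\to\nabla u$ in $L^1_{\rm loc}$, and $\limsup_n\sup_Qu_n\le\sup_Qu$ for compact $Q$ (Hörmander, 1994, Theorems 3.2.12–3.2.13).

**(F2)** The space $W^{1,1}_{\rm loc}$ is closed under finite maxima, and the chain rule holds in it for piecewise linear maps. Two of its members have equal gradients almost everywhere on the set where they are equal (Gilbarg and Trudinger, 2001, Section 7.4).

**Wronskians.** Let $V$ be a disc and $B$ a finite set. For $b\in B$, let $h_b=h_{b,n}$ be a uniformly bounded sequence of holomorphic functions on $V$. For $I\subset B$, let $\mathrm{Wr}_I$ be the Wronskian of $(h_b)_{b\in I}$, with $\mathrm{Wr}_\emptyset=1$.

By (F1), we can pass to a subsequence along which each $N_n^{-1}\log|\mathrm{Wr}_I|$ behaves in one of two ways.

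- It tends to $-\infty$ locally uniformly. We call $I$ *null* and set $w_I=-\infty$.
- It converges to a subharmonic $w_I$, together with its gradient, in $L^1_{\rm loc}$ and almost everywhere.

For non-null $I$, let $D_Ih=\mathrm{Wr}((h_b)_{b\in I},h)/\mathrm{Wr}_I$. This is the monic differential operator of order $|I|$ that annihilates the $h_b$ with $b\in I$. Put $w(b\mid I)=w_{I\cup\{b\}}-w_I$ for $b\notin I$, and $w(b\mid I)=-\infty$ for $b\in I$. Almost everywhere,
$$N_n^{-1}\log|D_Ih_b|\to w(b\mid I),\qquad w(b\mid\emptyset)\le0.$$

**Pivots.** Fix $B_0\subset B$ and smooth weights $\rho_b\le0$ on $V$ for $b\in B_0$. Write $\rho_I=\sum_{b\in I}\rho_b$. At a point $v$, start from $I_0=\emptyset$ and define
$$\lambda_i=\max_{b\in B_0}\{w(b\mid I_{i-1})+\rho_b\}.$$
Let $b_i$ be a maximizer and set $I_i=I_{i-1}\cup\{b_i\}$. Once the maximum is $-\infty$, stop and set all remaining $\lambda_i$ to $-\infty$.

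**Lemma A.1.** *The following hold at almost every $v\in V$. In (i) and (ii), $a\in B\setminus I$, and both $I$ and $I\cup\{a\}$ are non-null.*

*(i) $w(b\mid I\cup\{a\})\le w(b\mid I)$.*

*(ii) If $w(b\mid I)>-\infty$ and $\nabla w(b\mid I)\ne\nabla w(a\mid I)$, then $w(b\mid I\cup\{a\})$ and $w(b\mid I)$ have the same value and the same gradient.*

*(iii) The $\lambda_i$ are nonincreasing, each finite $\lambda_i$ is at most $\rho_{b_i}$, and*
$$\lambda_1+\dots+\lambda_i=\max_{I\subset B_0,\,|I|=i}(w_I+\rho_I).$$

*(iv) The finite $\lambda_i$ belong to $W^{1,1}_{\rm loc}(V)$, and $\nabla\lambda_i=\nabla w(b_i\mid I_{i-1})+\nabla\rho_{b_i}$.*

*Proof.* Let $y=D_Ih_a$. Then
$$D_{I\cup\{a\}}h=(D_Ih)'-(y'/y)\,D_Ih,\tag{3}$$
because both sides are monic of order $|I|+1$ and annihilate the same $|I|+1$ independent functions.

Suppose that $w(b\mid I)>-\infty$, and let $x=D_Ih_b$. For meromorphic $f$ we have $|f'/f|=|\nabla\log|f||$. So (3) gives
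$$|D_{I\cup\{a\}}h_b|=N_n\,|x|\cdot\big|\nabla\big(N_n^{-1}\log|x/y|\big)\big|.$$
Almost everywhere, the last factor tends to the finite limit $|\nabla w(b\mid I)-\nabla w(a\mid I)|$. This proves (i) in this case. It also proves equality of values in (ii), and equality of gradients follows from (F2).

Suppose instead that $w(b\mid I)=-\infty$. The numerator of $D_Ih_b$ is then $O(e^{-MN_n})$ for every $M$, locally uniformly. By Cauchy's estimates, so is each of its derivatives. At almost every point the denominator is at least $e^{-O(N_n)}$ in modulus, and its derivatives are bounded. Hence every derivative of $D_Ih_b$ is $O(e^{-MN_n})$ there, for every $M$. Since $y'/y=O(N_n)$ almost everywhere, (3) gives (i).

The first two claims of (iii) follow from (i). Let $r$ be the number of finite pivots at $v$, and let $I\subset B_0$ have size $i$. In the Wronskian matrix of $I$, replace the row of $j$th derivatives by $(D_{I_j}h_b)_{b\in I}$ for each $j\le\min(r,i-1)$. This row operation is unit triangular, so it preserves the determinant.

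The entry in row $j$ and column $b$ now has exponent $w(b\mid I_j)\le\lambda_{j+1}-\rho_b$. For $i\le r$, expanding the determinant gives $w_I+\rho_I\le\lambda_1+\dots+\lambda_i$. Equality holds for $I=I_i$ by telescoping. For $i>r$, row $r$ has exponent $-\infty$ and all other entries have exponent at most $0$, so $w_I=-\infty$. This proves (iii).

By (iii), $r$ is the largest size of a non-null subset of $B_0$, so it does not depend on $v$. Each finite $\lambda_i$ is a difference of two finite maxima of $W^{1,1}_{\rm loc}$ functions. At almost every point it equals one of the finitely many functions $w(b\mid I)+\rho_b$. So (iv) follows from (F2). ∎

Now let $Z$ be the disjoint union of two copies of $\mathbb C$. Let $\ell:Z\to\mathbb C$ be entire and nonconstant on each copy, and put $Z'=\{\ell'\neq0\}$. A *branch* on a domain is a holomorphic map $b$ with $\ell\circ b=\mathrm{id}$ whose image is relatively compact in $Z'$.

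**Lemma A.2.** *Let $g_n$ be functions that, near each compact subset of $Z'$, are defined, holomorphic and uniformly bounded for all large $n$. Let $p,q$ be branches on a domain $\Omega$, and put $f_n=g_n\circ p-g_n\circ q$. If $N_n^{-1}\log|f_n|$ converges in $L^1_{\rm loc}(\Omega)$ to a subharmonic function $u$, then $u$ is constant.*

*Proof.* Fix $M>0$ and $\eta>0$.

**Step 1: a cutoff.** Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. On each copy of $\mathbb C$, set
$$\rho(z)=-(M+2)\,\chi(\log|z|/\log R).$$
Both $\int_Z|\nabla^2\rho|$ and $\int_Z|\nabla\rho|^2$ are $O(1/\log R)$. Choose $R$ so that both are at most $\eta$ and $\rho=0$ on $p(\Omega)\cup q(\Omega)$.

Let $Q\subset Z$ be the union of the two discs $\{|z|\le R\}$. By compactness, each fiber of $\ell$ meets $Q$ in at most some fixed number $m$ of points. The set $\mathcal E=\ell(Q\setminus Z')$ is finite.

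Each point outside $\mathcal E$ is the center of arbitrarily small discs $V$ with the following property. There is a finite set $B_0$ of distinct branches on $V$ whose values include all of $\ell^{-1}(v)\cap Q$, for every $v\in V$. Cover $\mathbb C\setminus\mathcal E$ by countably many such discs, in such a way that those contained in $\Omega$ cover $\Omega\setminus\mathcal E$. On the latter discs, $p,q\in B_0$.

On each disc apply Lemma A.1 with $h_b=g_n\circ b$ and $\rho_b=\rho\circ b$. When $V\subset\Omega$, add one element $f$ to $B$, outside $B_0$, with $h_f=f_n$. A diagonal subsequence serves all the discs and leaves $u$ unchanged.

**Step 2: a potential with small Laplacian.** For $t\le M+1$, define on each disc
$$\Phi_t=\max_{I\subset B_0}(w_I+\rho_I+t|I|)=\sum_i(\lambda_i+t)_+ .\tag{4}$$
The equality follows from Lemma A.1(iii).

The maximum is attained by the set of $b_i$ with $\lambda_i>-t$. These satisfy $\rho_{b_i}>-M-1$, so their values lie in $Q$. Thus $\Phi_t(v)$ is a maximum over subsets of $\ell^{-1}(v)\cap Q$, and the definitions on different discs agree almost everywhere. Moreover $0\le\Phi_t\le m(M+1)$, and $\Phi_t=0$ outside the compact set $\ell(Q)$.

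Let
$$\gamma(v)=\sum_{z\in\ell^{-1}(v)}\frac{|\nabla^2\rho(z)|}{|\ell'(z)|^2}=\sum_{b\in B_0}|\nabla^2\rho_b(v)|,$$
where terms with $z\notin Q$ are zero. A change of variables gives $\int\gamma\le\eta$. Let $\Pi$ be the logarithmic potential of $\gamma$, which is subharmonic with $\nabla^2\Pi=\gamma$.

For each non-null $I$, the function $w_I+\rho_I+t|I|+\Pi$ has nonnegative Laplacian. So $\Phi_t+\Pi$ agrees almost everywhere with a subharmonic function on $\mathbb C\setminus\mathcal E$. It is bounded above near the finite set $\mathcal E$, so it extends subharmonically to $\mathbb C$.

Hence $\nabla^2\Phi_t$ is a signed measure bounded below by $-\gamma$. Its total mass is zero, because $\Phi_t$ has compact support. Its total variation therefore satisfies
$$\|\nabla^2\Phi_t\|\le2\eta.\tag{5}$$

**Step 3: the pivots have small energy.** For $t\in(-1,M)$ and $\delta\in(0,1)$, let
$$\Theta=\Phi_{t+\delta}-2\Phi_t+\Phi_{t-\delta}=\sum_i(\delta-|\lambda_i+t|)_+ .$$
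This function is nonnegative, compactly supported and in $W^{1,1}$. By (5), $\|\nabla^2\Theta\|\le8\eta$. Its mollifications $\Theta_j$ satisfy
$$\int_{\{\Theta_j<\delta\}}|\nabla\Theta_j|^2=-\int\min(\Theta_j,\delta)\,\nabla^2\Theta_j\le8\eta\delta .$$
By Fatou's lemma, $\int_{\{\Theta<\delta\}}|\nabla\Theta|^2\le8\eta\delta$. Integrating over $t$,
$$\int_{\mathbb C}\ \frac1\delta\int_{-1}^{M}\mathbf 1\{\Theta<\delta\}\,|\nabla\Theta|^2\,dt\,dv\le8(M+1)\eta.\tag{6}$$

By (F2), at almost every $v$ equal pivots have equal gradients. Fix such a $v$, and suppose that a value $\lambda\in(-M,0]$ occurs $k$ times among the pivots. For small $\delta$, we have $\Theta=k(\delta-|\lambda+t|)$ whenever $|\lambda+t|<\delta$. Within this range, $0<\Theta<\delta$ on a set of $t$ of length $2\delta/k$, and there $|\nabla\Theta|^2=k^2|\nabla\lambda|^2$.

After division by $\delta$, this value contributes $2k|\nabla\lambda|^2$ to the integrand in $v$ in (6). Letting $\delta\downarrow0$ and applying Fatou's lemma again,
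$$\int\sum_{i:\lambda_i>-M}|\nabla\lambda_i|^2\le4(M+1)\eta.\tag{7}$$
This bound does not involve $m$.

**Step 4: the gradient of $u$ matches a pivot.** Work at almost every $v\in\Omega$ with $u(v)>-M$, in a disc contained in $\Omega$. Let $j$ be the number of pivots above $-M$.

Since $\rho_p=\rho_q=0$, both $w(p\mid I_j)$ and $w(q\mid I_j)$ are at most $\lambda_{j+1}\le-M$. By linearity of $D_{I_j}$,
$$w(f\mid I_j)\le-M<u=w(f\mid\emptyset).$$
If $\nabla u$ differed from $\nabla w(b_i\mid I_{i-1})$ for every $i\le j$, then $j$ applications of Lemma A.1(ii) would give $w(f\mid I_j)=u$, a contradiction. So Lemma A.1(iv) gives
$$\nabla u=\nabla\lambda_i-\nabla\rho_{b_i}\qquad\text{for some }i\le j.$$

By conformal invariance of the Dirichlet integral, $\int\sum_b|\nabla\rho_b|^2\le\int_Z|\nabla\rho|^2\le\eta$. Together with (7), this yields
$$\int_{\Omega\cap\{u>-M\}}|\nabla u|^2\le8(M+1)\eta+2\eta .$$
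The left side does not depend on $\eta$. Let $\eta\downarrow0$ and then $M\uparrow\infty$. We get $\nabla u=0$ almost everywhere, so $u$ is constant. ∎

### A.5 Theorem 2

We first show that there is $K_0$ such that, for all $L_0,L_1,L_0^*,L_1^*\in\mathcal L$,
$$\sup_{[c,1]}|\Psi-\Psi^*|\le K_0\Big(\sup_{[1-c,1]}|\Psi-\Psi^*|\Big)^{\theta}.\tag{8}$$

Suppose not. Then there are quadruples, indexed by $n$, with
$$\sup_{[c,1]}|\Psi_n-\Psi_n^*|>n\,\epsilon_n^\theta,\qquad\epsilon_n=\sup_{[1-c,1]}|\Psi_n-\Psi^*_n|.$$
Analyticity gives $\epsilon_n>0$. The left side is at most one, so $\epsilon_n\to0$. Put $N_n=\log(1/\epsilon_n)$.

By Montel's theorem, we may assume that $L_{1,n}\to L_1$ and $L^*_{1,n}\to L_1^*$ locally uniformly, with limits in $\mathcal L$. On the two copies of $\mathbb C$, let $\ell=(L_1,L_1^*)$ and $\ell_n=(L_{1,n},L_{1,n}^*)$.

Given a compact subset of $Z'$, choose $r>0$ so that $\ell$ is injective on the disc of radius $2r$ about each of its points $z$. By Rouché's theorem, for large $n$ the equation $\ell_n(\zeta)=\ell(z)$ has exactly one root $\varphi_n(z)$ with $|\zeta-z|<r$, and this root is simple. The map $\varphi_n$ is holomorphic and tends uniformly to the identity. Its definitions on different compact sets therefore agree for large $n$.

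Set $g_n=L_{0,n}\circ\varphi_n$ on the first copy and $g_n=L^*_{0,n}\circ\varphi_n$ on the second. The growth bound in $\mathcal L$ shows that these functions satisfy the hypothesis of Lemma A.2.

Both $L_1$ and $L_1^*$ have negative derivative on $[0,\infty)$. Their real inverses on $[c,1]$ thus extend to branches $p$ and $q$ on a domain $\Omega\supset[c,1]$. Since $L_{1,n}^{-1}\to L_1^{-1}$ uniformly on $[c,1]$, we have $\varphi_n\circ p=L_{1,n}^{-1}$ there for large $n$. The same holds for $q$ and $L^*_{1,n}$. Hence
$$f_n=g_n\circ p-g_n\circ q=\Psi_n-\Psi_n^*\qquad\text{on }[c,1].$$

The subharmonic functions $u_n=N_n^{-1}\log|f_n|$ satisfy
$$u_n\le o(1)\ \text{ on }\Omega,\qquad u_n\le-1\ \text{ on }[1-c,1],\qquad\sup_{[c,1]}u_n\ge-\theta.$$
By (F1), a subsequence converges to a subharmonic $u$ with $\sup_{[c,1]}u\ge-\theta$. By Lemma A.2, $u$ is constant, so $u\ge-\theta$.

Take a half-disc with closure in $\Omega$ and diameter in $[1-c,1]$. Let $\omega$ be the harmonic measure of its diameter. The maximum principle gives $u_n\le-\omega+o(1)$ on the half-disc. Since $\omega\to1$ at the midpoint of the diameter, the constant $u$ is at most $-1$. This contradicts $\theta<1$ and proves (8).

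It remains to pass from calibration maps to survival curves. On $[c,1]$, each calibration map has derivative $L_0'/L_1'\le\Gamma L_0/L_1\le\Gamma/c$. Write $d=d(\bar F,\bar F^*)\le1$. Every $v\in[1-c,1]$ equals $\bar F_1(t)$ for some $t\le\tau$, so
$$|\Psi(v)-\Psi^*(v)|\le|\bar F_0(t)-\bar F_0^*(t)|+|\Psi^*(\bar F_1^*(t))-\Psi^*(\bar F_1(t))|\le(1+\Gamma/c)\,d.$$
For $t\le T$, both $\bar F_1(t)$ and $\bar F_1^*(t)$ lie in $[c,1]$. By (8),
$$|\bar F_0(t)-\bar F^*_0(t)|\le K_0\{(1+\Gamma/c)d\}^\theta+(\Gamma/c)\,d\le Kd^\theta.\qquad∎$$

### A.6 Theorem 3

Independent censoring and continuity give $-\log\bar F_s(t)=\int_0^tdJ_s/R_s$ for $t\le\tau_s$. Let $\xi$ be the largest uniform error among $\hat J_0,\hat J_1,\hat R_0,\hat R_1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P(\xi>y)\le8e^{-2ny^2}$.

On $[0,\tau_s]$ we have $R_s\ge c$, so $|1/\max(\hat R_s,c)-1/R_s|\le\xi/c^2$. Also $1/R_s$ is monotone and at most $1/c$, so its level sets are intervals and $|\int_0^tR_s^{-1}d(\hat J_s-J_s)|\le2\xi/c$. Therefore
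$$d(\hat F,\bar F)\le3\xi/c^2.\tag{9}$$

(a) By (9), $\bar F\in\mathcal C_n$ with probability at least $1-\alpha$. Any two members of $\mathcal C_n$ are within $2\varepsilon_n$ in $d$, so Theorem 2 bounds the width.

(b) To make $\check F$ measurable, take the first suitable element of a fixed countable dense subset of $\mathcal M$. Let $\bar F^*\in\mathcal M$ be the approximating pair, and assume without loss that $\delta\le1$. Then
$$d(\check F,\bar F^*)\le2d(\hat F,\bar F^*)+1/n\le6\xi/c^2+2\delta+1/n.$$
Apply Theorem 2 to $\check F$ and $\bar F^*$, and add $\delta$. The claim follows from Jensen's inequality and $E\xi=O(n^{-1/2})$. ∎

### A.7 Corollary 1

For each $(x,a)$, step 4 gives $d(\check F,\bar F)\le2e_a(x)+1/n$. Apply Theorem 2, integrate over $t\le T$, sum over $a$, and use Jensen's inequality. ∎

### A.8 Theorem 4

We construct two laws in $\mathcal P$ with the same OS. The constants $K$ below depend only on $\Gamma$ and $c$.

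**The first law.** Let $W$ be uniform on $[1,\Gamma]$ in both studies, with Laplace transform $L$. Define $z_0<z_1$ by $L(z_0)=1-c$ and $L(z_1)=c$. Choose a continuous, strictly increasing $\Lambda$ with $\Lambda(0)=0$, $\Lambda(\tau)=z_0$ and $\Lambda(T)=z_1$. Let $C=\tau_s$ in study $s$.

**The second law.** Put $k=\lfloor\log n/(2\log\log n)\rfloor$ and $h=(\Gamma-1)/(k+2)$. Let $\psi$ be the density of $1$ plus a sum of $k+2$ independent uniform variables on $[0,h]$. Its Laplace transform $\beta$ satisfies $e^{-\Gamma z}\le\beta(z)\le1$ and $|\beta'(z)|\le\Gamma$ for $z\ge0$.

For $j\le k+1$, the distributional derivative $\psi^{(j)}$ is $h^{-j}$ times a $j$th difference of a density bounded by $1/h$. It is therefore bounded by $2^jh^{-j-1}$. Its Laplace transform is $z^j\beta(z)$.

Let $P_k(z)=z\,\mathsf T_k(2z/z_0-1)$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $K^k$. The function $\nu=P_k(d/dw)\psi$ is supported in $[1,\Gamma]$ and has Laplace transform $P_k\beta$. In particular $\int\nu=0$. By the choice of $k$,
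$$\|\nu\|_\infty\le(Kk)^{k+2}=o(n^{1/2}).$$

Let $a_n=k^{-3}n^{-1/2}$, and add $a_n\nu$ to the density of $W$ in the trial. For large $n$ the result is a density on $[1,\Gamma]$, with Laplace transform $L+g$, where $g=a_nP_k\beta$.

**The data are close.** Markov's inequality for polynomials gives $|g|+|g'|\le Kk^2a_n$ on $[0,z_0]$. Since $1-c>c$, the second law lies in $\mathcal P$ for large $n$.

A trial observation is equivalent to $\min(\Lambda(Y),z_0)$. On $[0,z_0]$ we have $-L'\ge L\ge1-c$. The $\chi^2$ divergence for one observation is thus
$$\int_0^{z_0}\frac{g'(z)^2}{-L'(z)}\,dz+\frac{g(z_0)^2}{L(z_0)}\le\frac{K}{k^2n}.$$
Hence the total variation distance between the two laws of the full data tends to zero, uniformly in $n_1$.

**The targets are separated.** Since $2z_1/z_0-1>1$, there is $\varrho>1$ with $\mathsf T_k(2z_1/z_0-1)\ge\varrho^k/2$. The two values of $\bar F_0(T)$ differ by
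$$g(z_1)\ge\tfrac12z_1e^{-\Gamma z_1}\,k^{-3}\varrho^k\,n^{-1/2}.$$
Le Cam's two-point bound shows that the minimax risk is at least $g(z_1)/8$ for large $n$. This proves the lower bound for any $b<\tfrac12\log\varrho$. The matching exponent follows from Theorem 3(b) with $\delta=0$ and $\theta$ arbitrarily close to one. ∎
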